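# The Price of Incremental Record Linkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incremental linkage algorithm must stay close to batch linkage in quality while revising few of its earlier decisions. We determine how many revisions this takes for correlation clustering when records are inserted, deleted and changed arbitrarily. To stay within a factor $1+\varepsilon$ of the optimum, it is necessary and sufficient to relink $2^{\Theta(1/\varepsilon)}$ records per update on average, regardless of the size of the database or its clusters. Our algorithm is deterministic, accepts real-valued similarities, and matches any given batch algorithm within $1+\varepsilon$ with polynomial overhead. The lower bound holds even if all updates are known in advance. We also show that correlation clustering lies on a sharp boundary. The constant bound holds whenever a false match costs at least as much as a missed match. If it costs less, by any fixed margin, the answer for fixed small $\varepsilon$ is $\Theta(\log n)$ for $n$ records.

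## 1. INTRODUCTION

Record linkage groups the records of a database by the entity they describe and gives each group an entity ID. As the data evolve, new evidence shows that some earlier decisions were wrong. Correcting them means *relinking* records, that is, changing their IDs. Each relinking is a write to the database and invalidates whatever was derived from the old ID.

Gruenheid, Dong and Srivastava [11] asked for incremental linkage that corrects earlier errors, matches the quality of batch linkage, and touches only a small part of the data. Their algorithm ITERATIVE reclusters the neighborhood of an update and stops expanding when the neighboring clusters do not change. Its optimality rests on a property called *separability*. Suppose that subgraphs $G_1$ and $G_3$ have no edge between them, and that each stays apart from $G_2$ when optimally clustered with $G_2$ alone. Separability says that all three then stay apart in some optimal clustering of their union. This property fails for correlation clustering.

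EXAMPLE 1.1. *Take four records with $\mathrm{sim}(r_1,r_2)=\mathrm{sim}(r_3,r_4)=.9$, $\mathrm{sim}(r_2,r_3)=1$, and all other similarities $0$. A pair costs $1-\mathrm{sim}$ if it is clustered together and $\mathrm{sim}$ otherwise. Before $r_1$ arrives, the unique optimum is $\{r_2,r_3\},\{r_4\}$. On $r_1,r_2,r_3$, the unique optimum is $\{r_1\},\{r_2,r_3\}$. After inserting $r_1$,* ITERATIVE *therefore stops with penalty $1.8$. The clustering $\{r_1,r_2\},\{r_3,r_4\}$ has penalty $1.2$. This refutes the separability claim in Theorem 3.3 of [11] and the optimality claim in its Corollary 3.16.* □

Later work has not settled how much revision batch quality requires. For insertions only, one can keep a constant approximation ratio with $O(\log n)$ relinkings per record [7]. For arbitrary insertions and deletions, one can keep a constant ratio in polylogarithmic time per update [5]. Neither result preserves the ratio of the batch algorithm. The framework of [6] does preserve it, but charges per changed *pair*, and one record can take part in $n-1$ pairs. We ask two questions. Can batch quality be maintained with a constant number of relinkings per record update? How does this number depend on the accuracy and on the objective?

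We make three contributions.

- First, we give a deterministic algorithm that stays within $1+\varepsilon$ of any batch algorithm and relinks $2^{O(1/\varepsilon)}$ records per update, amortized. It separates the records by the size of their clusters instead of by their distance in the graph.
- Second, we prove that $2^{\Omega(1/\varepsilon)}$ relinkings per update are necessary. In particular, ratio $1+O(1/\log n)$ already forces $n^{\Omega(1)}$ relinkings per update.
- Third, we classify all weightings of false matches against missed matches. Arbitrarily good ratios with constant relinking are possible if and only if false matches weigh at least as much.

Our cost measure is the number of relinkings. The lower bounds also bound the running time of any algorithm that stores IDs explicitly. The algorithm calls batch linkage once per increment, so we make no claim that it is faster than batch linkage.

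Section 2 defines the problem and states the main theorem. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 reviews related work and Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Problem definition

The database starts empty and receives a sequence of *increments*, each consisting of one or more `Insert`, `Delete` and `Change` updates. Distinct records $u,v$ have a symmetric similarity $s(u,v)\in[0,1]$. We treat a `Change` as deleting a record and inserting a new one, so the similarity of two records never changes. Let $N$ be the total number of updates and $n\ge2$ a bound on the number of records present at one time. "At time $t$" means after the $t$-th increment.

Fix $\lambda\in(0,1)$. The *penalty* of a clustering $L$ is the following sum over unordered pairs:

$$CC(L)=\lambda\sum_{u,v\text{ together}}(1-s(u,v))+(1-\lambda)\sum_{u,v\text{ apart}}s(u,v).$$

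Thus $\lambda$ weighs false matches and $1-\lambda$ weighs missed matches, as in the LambdaCC objective [16]. For $\lambda=1/2$ this is correlation clustering [3, 11], scaled by $1/2$. We write OPT for the minimum penalty on the current records. Constants hidden in asymptotic notation depend only on $\lambda$.

DEFINITION 2.1 (RELINKING). *After each increment, an incremental algorithm assigns an ID to every record, and records with the same ID form a cluster. A record is* relinked *if it is present before and after an increment and its ID changes.* □

THEOREM 2.2 (MAIN THEOREM).

1. *For every $\varepsilon\in(0,1]$ there is a deterministic incremental algorithm with the following guarantee. After each increment it calls an arbitrary batch algorithm $F$ once, spends polynomial additional time, and outputs a clustering whose penalty is at most $1+\varepsilon$ times that of $F$. In total it makes $2^{O(1/\varepsilon)}N$ relinkings if $\lambda\ge1/2$, and $2^{O(1/\varepsilon)}N\log n$ if $\lambda<1/2$.*
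2. *For every $\lambda$ and every $\varepsilon\le1/384$, there is a sequence on which keeping the penalty at most $(1+\varepsilon)\mathrm{OPT}$ requires $2^{1/(128\varepsilon)-5}N$ relinkings.*
3. *For $\lambda<1/2$, $\varepsilon\le(1-2\lambda)/4$ and all large $n$, there is a sequence on which it requires $\Omega(N\log n)$ relinkings.*

*Both lower bounds hold in expectation for randomized algorithms that know the sequence in advance and meet the penalty bound only in expectation.* □

Taking $F$ to be an exact algorithm in part 1 shows that the bounds match.

### 2.2 Background

Let $\mu=\min\{\lambda,1-\lambda\}$ and $s(v,S)=\sum_{u\in S\setminus\{v\}}s(u,v)$. The *degree* $d(v)$ is the total similarity of $v$ to the other current records. We write $L[S]$ for the restriction of $L$ to $S$. Logarithms are binary.

The *gain* of $L$ is $g(L)=\sum_{u,v\text{ together}}(s(u,v)-\lambda)$. On a fixed set of records, $CC(L)+g(L)$ does not depend on $L$.

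If $v$ lies in cluster $C$ of $L$, its *error* is

$$\mathrm{err}_L(v)=\sum_{u\in C\setminus\{v\}}(1-s(u,v))+\sum_{u\notin C}s(u,v).$$

The second sum ranges over all current records outside $C$, even when $L$ clusters only some of them. For a clustering of all records,

$$CC(L)\le\sum_v\mathrm{err}_L(v)\le\frac2\mu\,CC(L).\tag{1}$$

Finally, $\mathrm{cut}_L(S)$ is the total similarity of the pairs that are together in $L$ and have exactly one record in $S$. Splitting the clusters of $L$ along $S$ lowers the gain by at most $\mathrm{cut}_L(S)$. It raises the total error of any set of records by at most $2\,\mathrm{cut}_L(S)$.

## 3. NEAR-OPTIMAL INCREMENTAL SOLUTION

This section proves part 1 of Theorem 2.2. We first give each record a *scale* that approximates the size of its cluster, and show that scales rarely change (Sections 3.1–3.2). Records of similar scale are easy to maintain lazily (Section 3.3). We then place stable boundaries between scales (Sections 3.4–3.5).

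Let $K\ge20/\mu$ be an integer, later set to a large constant multiple of $1/\varepsilon$. Put $\eta=1/K$ and $M=2K^2$. Then $M^2\le2^K$.

### 3.1 Firm clusters and scales

DEFINITION 3.1 (FIRM SET). *A set $C$ of $k\ge2$ current records is* firm *if $s(v,C)-\lambda(k-1)\ge\eta\,d(v)$ for every $v\in C$.* □

A member $v$ of a firm set has $s(v,C)\ge\lambda(k-1)\ge\lambda k/2$ and $\eta\,d(v)\le k$. Hence

$$\eta k\le s(v,C)\le d(v)\le k/\eta.\tag{2}$$

If $\lambda\ge1/2$ and $k\ge4K$, then $d(v)\ge(k-1)/2$, and so

$$s(v,C)\ge(1+\eta)\frac{k-1}2\ge\Big(\frac12+\frac\eta4\Big)k.\tag{3}$$

We *prune* the batch result as follows. While some record in a non-singleton cluster violates the inequality of Definition 3.1, we make it a singleton. Call the result $B$. All its non-singleton clusters are firm.

LEMMA 3.2. *$CC(B)$ is at most $1+O(\eta)$ times the penalty of the batch result.* □

PROOF. Pruning $v$ raises the penalty by at most $\eta\,d(v)=\eta\,\mathrm{err}_B(v)$. By (1), the total increase is at most $(2\eta/\mu)\,CC(B)$, and $2\eta/\mu\le1/10$. □

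Each record is either *inactive*, as it is on insertion, or *active* with a scale $\sigma(v)$. After each increment we compute $B$ and perform two steps.

1. Deactivate an active record $v$ if it was deleted, if $d(v)<\eta\,\sigma(v)/2$ (a *fall*), or if its cluster in $B$ has more than $M\sigma(v)$ records (a *rise*).
2. Activate each inactive record $v$ that lies in a non-singleton cluster $C$ of $B$, and set $\sigma(v)=|C|$.

An *episode* of $v$ runs from an activation to the next deactivation. After the two steps, every active record has $d(v)\ge\eta\,\sigma(v)/2\ge\sigma(v)/M$. Every member $v$ of a non-singleton cluster $C$ of $B$ is active, and by (2),

$$\sigma(v)/M\le|C|\le M\sigma(v).\tag{4}$$

### 3.2 Scales rarely change

A single update can change the degree of every record, so bounding the number of episodes takes a global argument. We use the order of insertions and deletions. Over its lifetime, a record only loses neighbors older than itself, and only gains neighbors that will outlast it. A record with many neighbors of both kinds is therefore tied to one scale. We show that every cluster of density above $1/2$ contains many such records.

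Fix the whole update sequence; this is only for the analysis. Say that $u$ *precedes* $z$ if it is inserted earlier, and *outlasts* $z$ if it is deleted later. Records that are never deleted count as deleted last. Break ties so that both relations are total orders.

A firm set of size $k$ has *class* $i$ if $2^i\le k<2^{i+1}$. Its members have degree at most $\Delta_i=2^{i+1}/\eta$. Let $W_i(z)$ be the set of records that precede or outlast $z$ and are present together with $z$ at some time when $d(z)\le\Delta_i$.

LEMMA 3.3. $s(z,W_i(z))\le2\Delta_i$. □

PROOF. Consider the first and last times at which $z$ is present with $d(z)\le\Delta_i$. The members of $W_i(z)$ that precede $z$ are all present at the first. Those that outlast $z$ are all present at the last. □

LEMMA 3.4. *There are sets of records $R_i$ such that $s(v,C\cap R_i)\ge\eta|C|$ for every firm set $C$ of class $i$, at any time, and every $v\in C$. They can be chosen with $\sum_i|R_i|\le N\log n$ for any $\lambda$, and with $\sum_i|R_i|=O(K^3N)$ if $\lambda\ge1/2$.* □

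PROOF. There are at most $N$ records and $\log n$ classes. By (2), we may let $R_i$ contain all records, which proves the first bound.

Now let $\lambda\ge1/2$. We keep this choice for the $O(\log K)$ classes with $2^i<4K$. Let $C$ be a firm set of size $k$ in any other class $i$, and put $\beta=\eta/64$. Define:

- $P$, the set of $v\in C$ with similarity less than $\beta k$ to the members of $C$ that precede $v$;
- $Q$, the set of $v\in C$ with similarity less than $\beta k$ to the members of $C$ that outlast $v$;
- $Z=C\setminus(P\cup Q)$, the set of *anchors* of $C$.

*A record is an anchor in only $O(\log K)$ classes.* Let $z$ be an anchor of $C$ at time $t$ and of $C'$ at time $t'\ge t$. The members of $C$ that outlast $z$ are present at time $t'$, so $\beta|C|\le|C'|/\eta$ by (2). The members of $C'$ that precede $z$ are present at time $t$, so $\beta|C'|\le|C|/\eta$. The two sizes are thus within a factor $64K^2$. Let $Z_i$ collect the anchors of all firm sets of class $i$ at all times. Then $\sum_i|Z_i|=O(N\log K)$.

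*Most members of $C$ are anchors or are well connected to anchors.* Count each pair in $P$ at its later member. This gives $\sum_{v\in P}s(v,P)\le2\beta k|P|$. If $P$ is nonempty, some $v\in P$ therefore has $s(v,C)\le2\beta k+k-|P|$, and (3) gives $|P|\le k/2$. In the same way, $|Q|\le k/2$.

By Markov's inequality, at most $|P|/4\le k/8$ records $v\in P$ have $s(v,P)>\eta k/8$. By (3), every other $v\in P$ has

$$s(v,Z)\ge s(v,C)-s(v,P)-|Q|\ge\eta k/8.$$

Less than $\beta k$ of this similarity goes to records that precede $v$. So at least $\eta k/16$ goes to anchors $z$ that $v$ precedes, and for these, $v\in W_i(z)$. The same argument applies to $Q$, with "outlasts" in place of "precedes".

Let $R_i$ consist of $Z_i$ and all records $v$ with

$$\sum_{z\in Z_i:\ v\in W_i(z)}s(v,z)\ge\eta2^i/16.$$

We have shown that $|C\setminus R_i|\le k/4$. By (3), $s(v,C\cap R_i)\ge k/4\ge\eta k$ for all $v\in C$. By Lemma 3.3, $|R_i|\le(1+64K^2)|Z_i|$. Summing over $i$ proves the second bound. □

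THEOREM 3.5 (NUMBER OF EPISODES). *The total number of episodes is $O(K^2N\log n)$ for any $\lambda$, and $O(K^5N)$ if $\lambda\ge1/2$.* □

PROOF. At most $N$ episodes end by deletion or never end. Consider any other episode, of a record $v$. At one endpoint $t$ of the episode, $v$ lies in a firm set $C$ of some size $k$, and at the other endpoint $t'$ its degree is less than $\eta k/2$. For a fall, $t$ is the start. For a rise, $t$ is the end, since at the start $d(v)\le\sigma(v)/\eta<k/(M\eta)=\eta k/2$.

Let $i$ be the class of $C$. By Lemma 3.4, $v$ has similarity at least $\eta k/2\ge\eta2^{i-1}$ to the records $z\in C\cap R_i$ that are absent at time $t'$. Charge $s(v,z)/(\eta2^{i-1})$ to the triple $(v,z,i)$ for each such $z$. The episode charges at least $1$ in total.

Each such $z$ is inserted or deleted during the episode, while $v$ is present at both endpoints. So $v$ precedes or outlasts $z$, and $v\in W_i(z)$. The episodes of $v$ occupy disjoint intervals $(\text{start},\text{end}]$. Hence a triple is charged at most twice, once for the insertion of $z$ and once for its deletion. By Lemma 3.3, the total charge is at most

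$$\sum_i|R_i|\cdot\frac{4\Delta_i}{\eta2^{i-1}}=16K^2\sum_i|R_i|.$$

Lemma 3.4 completes the proof. □

### 3.3 Lazy trackers

A *tracker* with parameters $\tau,U$ holds a clustering $A$, with its own IDs, of a changing set of *members*. Some members are marked as *watched*. A record enters as a singleton with a fresh ID, and leaves by being removed from its cluster. A fresh ID is one that has never been used.

We may *offer* the tracker another clustering $A'$ of its members, with clusters of size at most $U$. A cluster $C'$ of $A'$ inherits the ID of a cluster $C$ of $A$ if $|C\cap C'|>\max\{|C|,|C'|\}/2$. This rule is one-to-one, and the remaining clusters get fresh IDs. Let $m$ be the number of watched members whose ID would change. The tracker replaces $A$ by $A'$ if and only if $g(A')-g(A)>\tau m$.

LEMMA 3.6 (PROPERTIES OF TRACKERS). *(a) The total number of ID changes of watched members is at most $U/\tau$ times the number of entries and exits.*

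*(b) Suppose that $\tau\le\eta\,d(v)$ for all members $v$. Then the clustering $A$ held after an offer $A'$ satisfies*

$$g(A)\ge g(A')-3\eta\sum_{v\text{ watched}}\big(\mathrm{err}_A(v)+\mathrm{err}_{A'}(v)\big).\quad□$$

PROOF. (a) Let $g^*$ be the largest gain of a clustering of the members with clusters of size at most $U$. The potential $g^*-g(A)$ starts at $0$ and is never negative. An entry raises $g^*$ by at most $U$ and leaves $g(A)$ unchanged. An exit does not raise $g^*$ and lowers $g(A)$ by at most $U$. An accepted offer lowers the potential by more than $\tau m$.

(b) This is trivial if the offer is accepted, so suppose it is rejected. Let $v$ be a member whose ID would change, with clusters $C\in A$ and $C'\in A'$. Then

$$|C\triangle C'|\ge\max\{|C|,|C'|\}-|C\cap C'|\ge|C|/2.$$

Each record of $C\triangle C'$ contributes $1$ to $\mathrm{err}_A(v)+\mathrm{err}_{A'}(v)$. Hence

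$$\tau/\eta\le d(v)\le|C|+\mathrm{err}_A(v)\le3\big(\mathrm{err}_A(v)+\mathrm{err}_{A'}(v)\big).$$

Sum over the $m$ watched members of this kind and use $g(A)\ge g(A')-\tau m$. □

### 3.4 The full algorithm

We cannot simply cut the scales at fixed points and run a tracker on each piece. The members of a perfect cluster may have different scales, and separating them would create a penalty where the optimum has none. We therefore use two layers of trackers. The first is internal and finds a stable place for each cut. The second maintains the output between consecutive cuts.

**Positions.** The *position* of an active record is $x(v)=(\log\sigma(v))/K$. Every non-singleton cluster used below is a subset of a present or past cluster of $B$, and its members have stayed in the same episodes since then. By (4), such a cluster $C$ satisfies

$$|C|\le M\sigma(v)\quad\text{and}\quad|x(u)-x(v)|\le1\qquad\text{for all }u,v\in C.\tag{5}$$

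**Windows.** For $j\ge0$, *window* $X_j$ consists of the active records with $14j-7\le x(v)<14j+7$. It has a tracker that watches the records with $|x(v)-14j|\le5$.

**Zones.** Let $D(v)=\min\{d(v),M\sigma(v)\}$ and $y(v)=(\log D(v))/K$. Then $|y(v)-x(v)|\le1$. A *zone* of $X_j$ is a set

$$\{v\in X_j:|y(v)-14j|\le\theta\},\qquad\theta\in[2,3].$$

There are at most $n+1$ distinct zones. Each contains all active records with $|x(v)-14j|\le1$, and only records with $|x(v)-14j|\le4$.

**Regions.** The *natural region* of an active record is $\lfloor x(v)/14\rfloor$. For a member of $X_j$, it is $j-1$ or $j$. The algorithm assigns each active record to a region, and we call the record *displaced* if this is not its natural region. The set $Y_j$ of records assigned to region $j$ has a tracker that watches all its members.

The trackers of $X_j$ and $Y_j$ use $\tau_j=\eta2^{(14j-8)K}$ and $U_j=2^{(14j+16)K}$. The ratio $\rho=U_j/\tau_j=K2^{24K}$ does not depend on $j$.

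Algorithm SCALED processes an increment in five steps.

1. Run $F$ and prune its result to obtain $B$.
2. Update the episodes. A record whose episode ends leaves both of its trackers. A record whose episode begins enters the tracker of its window.
3. For each nonempty window $X_j$, offer $B[X_j]$, and let $A$ be the clustering then held. Choose a zone $S_j$ that minimizes $\mathrm{cut}_A(S_j)+\mathrm{cut}_B(S_j)$. Offer $A[X_j\setminus S_j]\cup B[S_j]$, and let $A_j$ be the clustering then held.
4. Assign each cluster of $A_j$, with all its members, to a region. If its ID existed after the previous increment, the cluster keeps its region, provided that this is the natural region of some current member. Otherwise it takes the natural region of one of its members. Records enter and leave the region trackers accordingly.
5. Form the *target* clustering $T$ from the clusterings $A_j[S_j]$ and the restriction of $B$ to the records outside all $S_j$. Offer $T[Y_j]$ to the tracker of each nonempty region $j$.

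The output $L$ consists of the clusterings and IDs held by the region trackers. Each inactive record is a singleton with an ID of its own. Apart from the call to $F$, all steps take polynomial time.

A displaced member of $X_j$ shares its cluster with a record on the other side of position $14j$. By (5), it has $|x(v)-14j|\le1$, so it is watched and lies in $S_j$. In particular, all members of $X_j$ and $Y_j$ have positions in $[14j-7,14j+15]$. They therefore satisfy $\tau_j\le\eta\,d(v)$ and $M\sigma(v)\le U_j$, so Lemma 3.6 applies to every tracker.

### 3.5 Analysis

We first show that the window trackers do nearly as well as $B$ on their zones. Let $b_j=\sum_{v\in X_j}\mathrm{err}_B(v)$. By (1), $\sum_jb_j=O(CC(B))$.

LEMMA 3.7. *For every window, $\mathrm{cut}_B(S_j)=O(\eta b_j)$ and $g(A_j[S_j])\ge g(B[S_j])-O(\eta b_j)$.* □

PROOF. Write $X,S,b$ for $X_j,S_j,b_j$. Let $e(\cdot)$ denote the total error of the watched members, and let $A$ be the clustering held after the first offer. By (5), the cluster in $B$ of a watched record lies inside $X$. So $e(B[X])=e(B)\le b$, and the total similarity between watched records and records outside $X$ is at most $b$.

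*The error of $A$ is small.* Let $CC^X$ be the penalty on the records of $X$ alone. Then $CC^X(B[X])\le b$. Lemma 3.6(b), and (1) applied to $X$, give

$$CC^X(A)\le b+3\eta\,(e(A)+b),\qquad e(A)\le\frac2\mu\,CC^X(A)+b.$$

Since $6\eta/\mu\le3/10$, it follows that $e(A)=O(b)$.

*Some zone has small cuts.* Choose $\theta$ uniformly from $[2,3]$. The zone separates $u,v\in X$ with probability at most $|y(u)-y(v)|$. Let $C$ be a cluster of $A$ or $B$, of size $k\ge2$, that meets some zone. All its members are watched. By the triangle inequality, its expected contribution to the cut is at most

$$\eta\sum_{v\in C}s(v,C)\,\Big|\log\frac{D(v)}{k-1}\Big|.$$

Since $k\le M\sigma(v)$, we have $s(v,C)\le\min\{D(v),k-1\}$ and

$$|D(v)-(k-1)|\le|d(v)-(k-1)|\le\mathrm{err}(v).$$

For positive $p,q$, we have $\min\{p,q\}\,|\log(p/q)|\le2|p-q|$. So the contribution is at most $2\eta\sum_{v\in C}\mathrm{err}(v)$. The chosen zone therefore satisfies

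$$\mathrm{cut}_A(S)+\mathrm{cut}_B(S)\le2\eta\,(e(A)+e(B))=O(\eta b).$$

*The second offer.* Let $A'=A[X\setminus S]\cup B[S]$. If it is accepted, then $A_j[S]=B[S]$ and we are done. Otherwise $A_j=A$. We have

$$e(A')\le e(A)+e(B)+2\,\mathrm{cut}_A(S)+2\,\mathrm{cut}_B(S)=O(b).$$

Lemma 3.6(b) now gives

$$g(A[X\setminus S])+g(A[S])+\mathrm{cut}_A(S)\ \ge\ g(A)\ \ge\ g(A[X\setminus S])+g(B[S])-O(\eta b).$$

Canceling the common term proves the claim. □

THEOREM 3.8 (QUALITY OF SCALED). *After every increment, $CC(L)\le(1+O(\eta))\,CC(B)$.* □

PROOF. We obtain $T$ by splitting $B$ along the sets $S_j$ and replacing each $B[S_j]$ by $A_j[S_j]$. By Lemma 3.7, $CC(T)\le(1+O(\eta))\,CC(B)$.

Next we check that each non-singleton cluster of $T$ lies in one region. A cluster inside $S_j$ is a subset of a cluster of $A_j$, which is assigned as a whole. Now consider a cluster outside all $S_j$. Its members are active and not displaced. Their positions are more than $1$ away from every multiple of $14$, and within $1$ of each other. So they have the same natural region.

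Thus $T$ consists of the offers $T[Y_j]$ and the inactive singletons. Summing Lemma 3.6(b) over the regions and using (1) gives

$$CC(L)\le CC(T)+\frac{6\eta}\mu\big(CC(L)+CC(T)\big).$$

Hence $CC(L)\le(1+O(\eta))\,CC(T)$. □

THEOREM 3.9 (RELINKINGS OF SCALED). *If there are $E$ episodes,* SCALED *makes $O(\rho^2E)$ relinkings.* □

PROOF. The window trackers see at most $2E$ entries and exits. By Lemma 3.6(a), their watched members change IDs at most $2\rho E$ times.

Consider an increment in which a record stays in the same episode and keeps its window ID. Either its cluster keeps its region, or the old region is natural for no member. In the second case all members have the same natural region, and the cluster takes it. In neither case does the record become displaced. So a record becomes displaced only when it starts an episode or changes its window ID. Displaced records are watched, so this happens at most $E+2\rho E$ times.

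Within an episode, each change of region either displaces a record or ends its displacement. The region trackers therefore see $O(\rho E)$ entries and exits. Every relinking is caused by one of these or by an ID change inside a region tracker. By Lemma 3.6(a), there are $O(\rho^2E)$ such changes. □

Take $K$ to be a sufficiently large constant multiple of $1/\varepsilon$. Lemma 3.2 and Theorems 3.5, 3.8 and 3.9 then prove part 1 of Theorem 2.2.

## 4. LOWER BOUNDS

This section proves parts 2 and 3 of Theorem 2.2. In both constructions the sequence is fixed in advance and each increment is a single update.

### 4.1 Exponential dependence on the accuracy

We build a tree in which every level contributes about the same penalty, while the number of records doubles from one level to the next. Deleting the root reverses the linkage decisions on every level.

Let $h\ge2$ be even. Take a complete 4-ary tree of depth $h$, and replace each node at depth $i$ by a *block* of $2^{h-i+2}$ records. We call the blocks at depth $h$ *leaves*. Give each leaf one further child, a block of $7$ records called its *cap*. The *family* of a non-cap block consists of that block and its children.

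Two records are *adjacent* if they belong to a common family. Adjacent records have similarity $\min\{1,2\lambda\}$, and all other pairs have similarity $0$. Call this instance $G_0$, and let $G_1$ be $G_0$ without the root block. Both have fewer than $15\cdot4^h$ records.

Choose a uniformly random *representative* from each block, independently. Given a clustering of $G_0$, call a leaf *wrong* if its representative is apart from that of its cap. Given a clustering of $G_1$, call the leaf *wrong* if the two representatives are together.

LEMMA 4.1. *For every clustering $L$ of $G_0$ or $G_1$, the expected number of wrong leaves is at most $(CC(L)-\mathrm{OPT})/(4\mu)$.* □

PROOF. Let the *score* of $L$ be the number of adjacent pairs that are together minus the number of non-adjacent pairs that are together. An adjacent pair contributes $\mu$ to the gain, and a non-adjacent pair contributes $-\lambda\le-\mu$. So $g(L)\le\mu\cdot\mathrm{score}(L)$, with equality if every cluster is a clique. We show that a partition into cliques has maximum score, and that $L$ falls short of this score by at least four times the expected number of wrong leaves.

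*Step 1: make the blocks whole.* Move each block into the cluster of its representative. Pairs from different blocks keep their expected contribution to the score. Pairs within a block get their best contribution. So the expected score does not decrease, and the wrong leaves stay the same. From now on, fix the representatives.

*Step 2: detach caps.* If a cap shares a cluster with the entire family of its grandparent, make the cap a cluster of its own. That family has $24$ records, and the cap has only $4$ neighbors outside itself. So each detached cap raises the score by at least $7(20-4)=112$.

*Step 3: split into cliques.* In a cluster, take a block $b$ of minimum depth. If the cluster contains a sibling of $b$, let $S$ consist of $b$ and its siblings in the cluster. Otherwise let $S$ consist of $b$ and its children in the cluster.

Any other block of the cluster is adjacent to at most one block of $S$, namely its parent. In the first case, that parent is one of at least two blocks of equal size. In the second case, it is a child of $b$ with half the size of $b$. Either way it holds at most half the records of $S$, so splitting off $S$ does not lower the score. Repeating this gives a partition into *pieces*, each a set of blocks within one family.

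*Step 4: price the pieces.* Let $|S|$ be the number of records in a piece and $n'$ the total number of records. The score is now $(\sum_S|S|^2-n')/2$. Give a non-cap block of size $w$ the price $4.5w^2$, and give a cap the price $49$. Let $p(S)$ be the total price of $S$.

A full family or a lone cap has $p(S)=|S|^2$, because

$$(3w)^2=4.5w^2+4\cdot4.5(w/2)^2,\qquad11^2=72+49,\qquad7^2=49.$$

Call these pieces *tight* and all other pieces *loose*. A loose piece satisfies

$$p(S)-|S|^2\ge\tfrac12\sum_{b\in S}|b|^2.\tag{6}$$

Indeed, measure sizes in units of a child block. For $1\le j\le4$ siblings, (6) reads $4.5j-j^2\ge j/2$; the case $j=1$ covers any lone non-cap block. For a parent with $1\le j\le3$ children, it reads $4.5(4+j)-(2+j)^2\ge(4+j)/2$. Both inequalities hold.

Each instance has a partition into tight pieces. For $G_0$, take the families of the blocks at even depth. For $G_1$, take the families of the non-cap blocks at odd depth, and the lone caps. By Steps 1–3 and (6), these partitions have maximum score.

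A non-cap block of size $w$ has $w^2/16$ leaves in its subtree. Call a leaf *damaged* if its cap was detached, or if it or one of its ancestors lies in a loose piece. By (6) and Step 2, the score after Step 1 is below the maximum by at least $4$ per damaged leaf.

*Step 5: undamaged leaves are not wrong.* Follow the path from the top to an undamaged leaf. Each block on it lies in a full family, either its own or its parent's. The top block must use its own family, so the two options alternate along the path. In $G_0$ the leaf uses its own family, and so it is together with its cap. In $G_1$ it uses its parent's family. Its cap was not detached, so the cap was not in the same cluster. □

THEOREM 4.2 (EXPONENTIAL LOWER BOUND). *Let $h\ge2$ be even and $\varepsilon\le1/(128(h+1))$. There is a sequence with $n\le15\cdot4^h$ on which keeping the expected penalty at most $(1+\varepsilon)\mathrm{OPT}$ requires $2^{h-2}N$ expected relinkings.* □

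PROOF. Consider a block of size $w$ at depth below $h$. The adjacent pairs inside it, between it and its children, and between distinct children number at most $(0.5+2+1.5)w^2=4w^2$. A leaf and its cap contain $55$ pairs. So there are at most $64(h+1)4^h$ adjacent pairs in all.

The clustering into singletons pays at most $2\mu$ for each adjacent pair. Hence $\varepsilon\,\mathrm{OPT}\le\mu4^h$ in both instances. By Lemma 4.1, the expected number of wrong leaves is at most $4^h/4$ in each.

Consider a passage from one instance to the other, using the same representatives at both ends. In expectation, at least $4^h/2$ leaves are wrong at neither end. For each of them, the representative of the leaf or of its cap is relinked. A record is a representative with probability at most $1/4$, independently of the algorithm. So the passage causes at least $2\cdot4^h$ relinkings in expectation.

Insert $G_0$, and then make $2^{h+2}$ passages by alternately deleting and reinserting the root block. Each passage takes $2^{h+2}$ updates. Thus $N<32\cdot4^h$, and there are at least $2^{h+3}4^h\ge2^{h-2}N$ relinkings. □

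For $\varepsilon\le1/384$, the largest admissible $h$ is at least $1/(128\varepsilon)-3$. This proves part 2 of Theorem 2.2.

COROLLARY 4.3. *Let $\varepsilon=\varepsilon(n)\in(0,1]$. Ratio $1+\varepsilon$ can be maintained with $n^{o(1)}$ amortized relinkings per update if and only if $\varepsilon\log n\to\infty$.* □

PROOF. *If:* Apply part 1 of Theorem 2.2 with an exact batch algorithm. *Only if:* Suppose that $\varepsilon=O(1/\log n)$ for infinitely many $n$. For these $n$, Theorem 4.2 applies with $h=\Omega(\log n)$. □

### 4.2 Objectives that favor merging

Lemma 3.4 needs clusters of density above $1/2$. When $\lambda<1/2$, a complete bipartite graph is already worth clustering. Its two sides can consist of old records about to leave and new records that have just arrived, and then it has no anchors. We use such clusters to force changes at logarithmically many scales.

THEOREM 4.4 (LOGARITHMIC LOWER BOUND). *Let $\delta=1-2\lambda>0$ and $\varepsilon\le\delta/4$. For all large $n$, there is a sequence with binary similarities on which keeping the expected penalty at most $(1+\varepsilon)\mathrm{OPT}$ requires $\Omega(N\log n)$ expected relinkings.* □

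PROOF. *The sequence.* Fix an integer $c\ge116/(\delta\lambda^2)$. It suffices to treat $n=(2c)^h$. There are old groups $P_1,\dots,P_{2^h}$ and new groups $Q_1,\dots,Q_{2^h}$, each of $c^h$ records. First insert all old groups. Then, in step $t=1,\dots,2^h$, delete $P_t$ and insert $Q_t$. Thus $N=3n$.

Halve the interval $\{1,\dots,2^h\}$ recursively. For an interval $I$ at depth $0\le i<h$, let $Q(I)$ be the union of the new groups in its left half. Let $P(I)$ be the union of the old groups in its right half. Each has $m_i=n/2^{i+1}$ records. Join $P(I)$ to $Q(I)$ by disjoint complete bipartite graphs with $c^i$ records on each side. This creates $E_i=m_ic^i$ *edges*, which are pairs of similarity $1$. All other pairs have similarity $0$. Note that $E_{i-1}=2E_i/c$.

The *checkpoint* of $I$ is the end of the last step in its left half. At that time all edges of $I$ are present. Every other edge present belongs to an ancestor of $I$, and there are at most $4E_i/c\le E_i$ such edges.

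*Two bounds at a checkpoint.* All quantities below that depend on the algorithm are expectations. The clustering into singletons shows that $\mathrm{OPT}\le2E_i$, so $CC(L)\le4E_i$. Each non-edge inside a cluster costs $\lambda$. Hence

$$\text{at most }6E_i/\lambda\text{ pairs are together in }L.\tag{7}$$

A complete bipartite graph with $k$ records on each side has gain $k^2-\lambda k(2k-1)\ge\delta k^2$ as one cluster. So the optimal gain is at least $\delta E_i$, and

$$g(L)\ge\delta E_i-\varepsilon\,\mathrm{OPT}\ge\delta E_i/2.\tag{8}$$

*Relinkings between checkpoints.* Let $I$, at depth $i\ge1$, be the right half of an interval $J$. Let $R\subseteq P(I)$ be the set of records whose IDs differ at the checkpoints of $J$ and $I$. We bound $g(L)$ at the checkpoint of $I$ from above.

The edges of ancestors contribute at most $4E_i/c$. The edges of $I$ that touch $R$ contribute at most $c^i|R|$. Now consider a cluster with $p$ records of $P(I)\setminus R$ and $q$ records of $Q(I)$. Its remaining contribution is at most $pq-\lambda q(q-1)/2$. This is at most $0$ if $p=0$, and at most $(p+\lambda/2)^2/(2\lambda)\le p^2/\lambda$ otherwise.

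The $p$ records already shared an ID at the checkpoint of $J$. Applying (7) there and summing over the clusters gives

$$\sum p^2\le m_i+\frac{12E_{i-1}}\lambda\le\frac{25E_i}{c\lambda}.$$

Together with (8), this yields

$$\frac{\delta E_i}2\le c^i|R|+\frac{29E_i}{c\lambda^2}\le c^i|R|+\frac{\delta E_i}4.$$

Thus $|R|\ge\delta m_i/4$.

*Summing up.* There are $2^{i-1}$ right halves at depth $i$. So each depth $1\le i<h$ contributes at least $\delta n/16$ relinkings. None is counted twice. Indeed, a relinking of a record of $P_t$ that is counted for $I$ occurs during the left half of $I$, and $t$ lies in the right half of $I$. For fixed $t$, these left halves are disjoint. The total is at least $(h-1)\delta n/16=\Omega(N\log n)$. □

This proves part 3 and completes the proof of Theorem 2.2.

## 5. RELATED WORK

Our update model and the goal of matching batch linkage come from Gruenheid, Dong and Srivastava [11]. Mathieu, Sankur and Schudy [15] studied online correlation clustering when clusters can never be split; there the best ratio for minimizing disagreements is linear in $n$.

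The closest work on relinking, also called *recourse*, is by Cohen-Addad, Lattanzi, Maggiori and Parotsidis [7]. For insertions and binary similarities, they obtain a constant ratio with $O(\log n)$ changes per record, and they prove a matching lower bound. Their lower bound concerns the worst single record, so it is consistent with our constant amortized bound. Azgor et al. [1] obtain logarithmic recourse under insertions for the related problem of consensus clustering.

Another line of work minimizes update time. Constant ratios in polylogarithmic time per record update are known for insertions with random deletions [8, 10], and for arbitrary deletions [5]. Braverman et al. [5] also show that a few high-degree records can repeatedly hide and reveal many clusters. This is one reason that our scales are not simply degrees. Cao et al. [6] preserve the ratio of suitable batch algorithms under updates of single pairs. These algorithms are much faster than ours. We know of no earlier algorithm for arbitrary record updates that combines ratio $1+\varepsilon$ with relinking independent of $n$, and of no earlier form of either lower bound. Since $F$ is arbitrary, SCALED inherits every batch guarantee up to a factor $1+\varepsilon$. For binary similarities, $\lambda=1/2$ and a sequence fixed in advance, this includes the expected ratio just below $4/3$ of Azizeddin and Kipouridis [2].

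Several of our tools have precedents. Averaging over shifted cuts goes back at least to Hochbaum and Maass [14]. Lazy rebuilding and division into ranges of weights are used for dynamic matching [4, 13], and lazy rebuilding is used for correlation clustering in [6]. Preclustering [9] uses the fact that records clustered together may be assumed to have comparable degrees. Step 1 of Lemma 4.1 is a randomized form of the known fact that records with identical neighborhoods need not be separated [12].

## 6. CONCLUSION

For correlation clustering, maintaining batch quality within a factor $1+\varepsilon$ takes $2^{\Theta(1/\varepsilon)}$ relinkings per update, regardless of the size of the data. The same holds for every fixed weighting that penalizes false matches more. Every fixed weighting that penalizes them less takes $\Theta(\log n)$ relinkings for fixed small $\varepsilon$. Three questions remain open: the constant in the exponent, the joint dependence on $\varepsilon$ and $n$ when $\lambda<1/2$, and whether our bounds can be achieved without running batch linkage on the whole database.
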